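# Limits to Rational Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levy (2014) showed that in the model of Kalai and Lehrer (1993), rational learners whose beliefs contain a grain of truth may generate play which stays mutually singular to the play of every exact equilibrium of the repeated game. He also showed that this can happen in a Bayesian equilibrium. We give a short proof of both results, using one three-player example which serves for all discount factors. The equilibrium analysis consists of two constant deviations, and the probabilistic analysis of two telescoping products. A second example shows that, for any given discount factor, a $2\times2$ game suffices.

## 1 Introduction

A rational learner in a repeated game starts with a belief about his opponents' strategies, revises it by Bayes' rule, and best-replies to it. If true play is absolutely continuous with respect to his belief, his forecasts become accurate, by [Blackwell and Dubins (1962)]. From this, [Kalai and Lehrer (1993)] deduced that the play of such learners eventually resembles that of an *approximate* equilibrium of the repeated game. They asked whether the same holds with *exact* equilibria.

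Some later work, such as [Sandroni (1998)], relaxed the assumption on beliefs. Other work, such as [Nachbar (1997)] and [Foster and Young (2001)], showed how hard it is to reconcile prediction with optimisation. The question about exact equilibria was answered negatively in [Levy (2014)], published as [Levy (2015)].¹ Levy's result is that continuation play can remain mutually singular to the play of every equilibrium, even when the beliefs come from a Bayesian equilibrium with finitely many types.

Levy's main example has six players, and he sketches a variant with seven. To control intertemporal incentives, he separates the stages that matter by long blocks of coordinated play. He then estimates the equilibria of finite-horizon games with continuation payoffs, and obtains singularity from an extension of the dichotomy of [Kakutani (1948)]. We know of no earlier proof other than Levy's.

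The contribution of this paper is a proof that needs none of these steps and invokes no outside theorem. Three ideas are taken from Levy: history-independent strategies; a summable error in beliefs which offsets a *product* of several players' much larger perturbations; and an indifferent type, to turn the example into a Bayesian game. What is new is a game in which one action profile never occurs in any equilibrium of the repeated game. This restricts the *support* of equilibrium play, and true play almost surely leaves that support in finite time.

Section 2 gives the model and the results, and Section 3 an overview. The stage game is in Section 4, and the strategies and beliefs are in Section 5. Singularity is proved in Section 6, and the Bayesian game is treated in Section 7. Section 8, which is not needed for the theorems, gives the $2\times 2$ example.

¹ Our descriptions of Levy's argument are based on the discussion paper, [Levy (2014)].

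## 2 The Rational Learning Model

Let $G$ be a game with a finite player set $\mathcal P$, finite action sets $A^k$, and payoffs $r^k:\overline A\to\mathbb R$, where $\overline A=\prod_k A^k$. Write $H_t=\overline A^{\,t-1}$ for the histories preceding stage $t$, $H_*$ for all finite histories, and $H_\infty$ for the infinite plays. In the repeated game $G^\infty$ with discount factor $\beta\in(0,1)$, Player $k$ chooses a strategy $\sigma^k:H_*\to\Delta(A^k)$ and receives $\sum_{n\ge1}\beta^{n-1}r^k(a_n)$.

A profile $\sigma$ induces a probability measure $P_\sigma$ on $H_\infty$. Its continuation after $h\in H_*$ is $\sigma_h=\sigma(h,\cdot)$. *Equilibrium* always means Nash equilibrium. Probability measures $P,Q$ are *mutually singular*, written $P\perp Q$, if some event has probability $0$ under $P$ and $1$ under $Q$.

**Definition 2.1.** A *system of strategies and beliefs* is an array $\tau=(\tau^{j,k})_{j,k\in\mathcal P}$, in which $\tau^{j,k}$ is the strategy that Player $j$ attributes to Player $k$. Player $j$ actually uses $\tau^j:=\tau^{j,j}$. He *best-replies to his beliefs* if $\tau^j$ is a best reply in $G^\infty$ to $(\tau^{j,k})_{k\ne j}$.

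We put $\tilde\tau^j=(\tau^{j,k})_{k\in\mathcal P}$. The symbols $P_\tau$ and $\tau_h$ refer to the profile $(\tau^j)_{j\in\mathcal P}$ actually used.

**Definition 2.2.** $Q$ *contains a grain of truth* of $P$ if $Q=\lambda P+(1-\lambda)P'$ for some $\lambda\in(0,1)$ and some probability measure $P'$.

This implies $P\ll Q$, which is the assumption on beliefs in [Kalai and Lehrer (1993)]. The following is Levy's main result, here with three players and with one construction for all discount factors.

**Theorem 2.3.** *There are a three-player game $G$ and a system $\tau$ such that, for every $\beta\in(0,1)$:*

*(a) each player best-replies to his beliefs;*

*(b) for each player $j$, $P_{\tilde\tau^j}$ contains a grain of truth of $P_\tau$;*

*(c) $P_{\tau_h}\perp P_\sigma$ for every $h\in H_*$ and every equilibrium $\sigma$ of $G^\infty$.*

Since (c) holds after every finite history, it holds at all times along $P_\tau$-almost every play.

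In a *repeated Bayesian game*, Nature first draws the players' types $\theta=(\theta^k)_k$ independently, from commonly known distributions. Each player observes only his own type, and his stage payoff depends only on that type and the action profile. A strategy $\eta^k$ assigns a repeated-game strategy $\eta^k(\theta^k)$ to each type. A profile $\eta$ is a *Bayesian equilibrium* if no type of any player gains in expectation by deviating. Write $G(\theta)$ for the complete-information stage game with types $\theta$, and $\eta(\theta)=(\eta^k(\theta^k))_k$. Given $\theta$, play after $h$ has distribution $P_{\eta(\theta)_h}$.

**Theorem 2.4.** *There are a three-player repeated Bayesian game with finite type sets, a profile $\eta$, and a type profile $\theta$ of positive probability such that, for every $\beta\in(0,1)$, $\eta$ is a Bayesian equilibrium and $P_{\eta(\theta)_h}\perp P_\sigma$ for every $h\in H_*$ and every equilibrium $\sigma$ of $G^\infty(\theta)$.*

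Like Levy's examples, ours have non-generic payoffs. We do not address his question about generic games.

## 3 Informal Construction Overview

- Player 3 has a safe action $L$ and a risky action $R$. The risky action loses if Players 1 and 2 both play $R$, and gains if Player 1 pays her a bonus.

- The bonus is costly and Player 1 cannot be rewarded for it, so in equilibrium it is never paid. Player 3 then accepts no risk of loss. Hence, at each history on an equilibrium path, some player gives $R$ probability zero.

- In true play, Player 3 always plays $R$, and each of the others plays $R$ at stage $n$ with probability about $1/n$. Player 3's risk is about $1/n^2$. She accepts it because she wrongly expects a bonus with probability about $1/n^2$.

- Since $\sum 1/n^2<\infty$, her belief contains a grain of truth. Since $\sum 1/n=\infty$, for any given equilibrium, someone eventually plays $R$ where that equilibrium forbids it.

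## 4 The Stage Game

Let $\mathcal P=\{1,2,3\}$, $A^1=\{L,R,B\}$ and $A^2=A^3=\{L,R\}$. The action $B$ is the bonus.

Player 1 receives $-1$ if he plays $B$, and $0$ otherwise. Player 2 always receives $0$. Player 3 receives $0$ if she plays $L$. If she plays $R$, her payoff is:

| | $a^2=L$ | $a^2=R$ |
|---|:---:|:---:|
| $a^1=L$ | $0$ | $0$ |
| $a^1=R$ | $0$ | $-1$ |
| $a^1=B$ | $1$ | $1$ |

**Lemma 4.1.** *If $\sigma$ is an equilibrium of $G^\infty$ and $g\in H_*$ satisfies $P_\sigma(g)>0$, then $\sigma^k(g)[R]=0$ for some player $k$.*

*Proof.* Player 1 can secure $0$ by always playing $L$, so $P_\sigma$-almost surely he never plays $B$. The expected payoff of Player 3 is therefore
$$-\sum_{n\ge1}\beta^{n-1}P_\sigma\big(a_n=(R,R,R)\big).$$
She too can secure $0$ by always playing $L$, so every term vanishes. In particular, $P_\sigma(g)\prod_k\sigma^k(g)[R]=0$. □

## 5 The Strategies and Beliefs

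Let $\delta_n=\frac1{n+1}$. The strategies and beliefs depend only on the stage $n$, which we write as a subscript.

- The strategies actually used are
$$\tau^1_n=\tau^2_n=\delta_nR+(1-\delta_n)L,\qquad \tau^3_n=R.$$

- Player 3's belief about Player 1 is
$$\tau^{3,1}_n=\delta_n^2B+(1-\delta_n^2)\,\tau^1_n.$$

- All other beliefs are correct: $\tau^{j,k}=\tau^k$ for $(j,k)\neq(3,1)$.

**Lemma 5.1.** *Each player best-replies to his beliefs.*

*Proof.* Players 1 and 2 receive $0$, their highest possible payoff. Player 3 believes that the others ignore the history, so it suffices that she best-replies at each stage. At stage $n$ she expects $0$ from $L$, and from $R$ she expects
$$\delta_n^2-(1-\delta_n^2)\,\delta_n\cdot\delta_n=\delta_n^4>0.\qquad\square$$

**Lemma 5.2.** *Player 1 has a strategy $\pi$ such that, for all strategies $\sigma^2,\sigma^3$,*
$$P_{(\tau^{3,1},\sigma^2,\sigma^3)}=\tfrac12P_{(\tau^1,\sigma^2,\sigma^3)}+\tfrac12P_{(\pi,\sigma^2,\sigma^3)}.\tag{5.1}$$
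*In particular, each $P_{\tilde\tau^j}$ contains a grain of truth of $P_\tau$.*

*Proof.* Using $\tau^{3,1}$ amounts to drawing all of Player 1's actions in advance from $\nu=\bigotimes_n\tau^{3,1}_n$. The event $N$ that $B$ is never drawn has probability
$$\nu(N)=\prod_{n\ge1}(1-\delta_n^2)=\prod_{n\ge1}\frac{n(n+2)}{(n+1)^2}=\frac12,$$
and $\nu(\cdot\mid N)=\bigotimes_n\tau^1_n$. Let $\pi$ play a sequence with law $\nu(\cdot\mid N^c)$: it draws each action from its conditional distribution given Player 1's own past actions, and is arbitrary where this is undefined. Conditioning on $N$ and on $N^c$ gives (5.1).

Taking $(\sigma^2,\sigma^3)=(\tau^2,\tau^3)$ gives the grain of truth for Player 3. The other players have correct beliefs. □

## 6 Proof of Singularity to Equilibrium Play

**Proposition 6.1.** *For every $h\in H_*$ and every equilibrium $\sigma$ of $G^\infty$, $P_{\tau_h}\perp P_\sigma$.*

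*Proof.* Let $S_m$ be the set of plays whose first $m$ stages form a history of positive $P_\sigma$-probability. Then $H_\infty=S_0\supseteq S_1\supseteq\cdots$, and $S=\bigcap_mS_m$ satisfies $P_\sigma(S)=1$.

Say $h\in H_t$. At the $m$-th stage of $\tau_h$, whatever has happened before, each player plays $R$ with probability at least $\delta_{t+m-1}=\frac1{t+m}$. For each history $g$ of length $m-1$ with $P_\sigma(g)>0$, Lemma 4.1 provides a player whose choice of $R$ after $g$ takes the play out of $S_m$. Summing over these $g$,
$$P_{\tau_h}(S_m)\le\Big(1-\frac1{t+m}\Big)P_{\tau_h}(S_{m-1}).$$
Hence
$$P_{\tau_h}(S)\le\prod_{i=1}^m\frac{t+i-1}{t+i}=\frac t{t+m}$$
for all $m$, and so $P_{\tau_h}(S)=0$. □

Lemma 5.1, Lemma 5.2 and Proposition 6.1 give parts (a), (b) and (c) of Theorem 2.3, which is now proved.

## 7 The Bayesian Game

- Player 1 has two equally likely types. Type $\uparrow$ has the payoff of Section 4, and type $\downarrow$ always receives $0$.

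- Players 2 and 3 have one type each, with the payoffs of Section 4.

- The strategies are $\eta^1(\uparrow)=\tau^1$, $\eta^1(\downarrow)=\pi$, $\eta^2=\tau^2$ and $\eta^3=\tau^3$.

*Proof of Theorem 2.4.* Player 2 and both types of Player 1 receive $0$, their highest possible payoff. By (5.1), each strategy of Player 3 has the same expected payoff against $(\eta^1,\eta^2)$ as against $(\tau^{3,1},\tau^2)$, so $\eta^3$ is a best reply by Lemma 5.1. Thus $\eta$ is a Bayesian equilibrium.

With probability $\frac12$ the type is $\uparrow$. The true game is then $G$ and the profile used is $(\tau^1,\tau^2,\tau^3)$, so Proposition 6.1 applies. □

## 8 An Alternative Example

The next example has two players with two actions each, and its true play is deterministic. In exchange, its payoffs depend on the discount factor. Fix $\beta\in(0,1)$, put $c=\frac\beta{1-\beta}$, and let $G$ now be:

| $1\backslash2$ | $L$ | $R$ |
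|---|:---:|:---:|
| $L$ | $1,\ 0$ | $0,\ 0$ |
| $R$ | $1-c,\ 0$ | $0,\ -1$ |

Payoffs from a given stage onward will be discounted to that stage.

**Lemma 8.1.** *In every equilibrium of $G^\infty$, Player 1 almost surely plays $R$ at most once.*

*Proof.* Player 2 can secure $0$, so $(R,R)$ almost surely never occurs. Let $g$ be a history of positive probability at which Player 1 plays $R$ with positive probability. Then Player 2 plays $L$ at $g$, so Player 1 can get at least $1$ from $g$ onward by always playing $L$. His expected payoff from $g$ onward, given that he plays $R$ at $g$, must therefore also be at least $1$.

However, his realised payoff in that event is at most $1-c+\sum_{s\ge1}\beta^s=1$, with equality only if $(L,L)$ is played at every later stage. So he almost surely never plays $R$ again. There are countably many such $g$, and the claim follows. □

Let $\varepsilon_n=\beta^{2n}$. The strategies and beliefs use the usual grim trigger:

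- $\tau^1$ plays $R$ at the stages $1,4,9,\ldots$ and $L$ at all others, whatever the history.

- $\tau^2$ plays $L$ as long as Player 1 has kept to this schedule, and $R$ forever once he has departed from it.

- Player 2's belief is correct. Player 1's belief $\tau^{1,2}$ is that Player 2 tosses independent coins, the $n$-th showing heads with probability $\varepsilon_n$. He believes that she plays $R$ at stage $n^2$ if the $n$-th coin shows heads, and otherwise follows $\tau^2$.

**Proposition 8.2.** *For the given $\beta$, this game and system satisfy (a), (b) and (c) of Theorem 2.3. They also arise from a Bayesian equilibrium as in Theorem 2.4, with two players.*

*Proof.* (a) Player 2 receives $0$, her highest possible payoff. If Player 1 keeps to the schedule, he receives $1$ at each non-square stage. Over the block of stages $n^2,\ldots,n^2+2n$ he expects
$$(1-\varepsilon_n)(1-c)+\sum_{s=1}^{2n}\beta^s=(1-\varepsilon_n)(1-c)+c(1-\varepsilon_n)=1-\varepsilon_n>0.$$
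Keeping to the schedule is therefore worth at least $1-\varepsilon_n$ from stage $n^2$ onward, and at least $1$ from a non-square stage onward, whatever the earlier coins showed. A first departure yields $1-\varepsilon_n$ if made at stage $n^2$, or $1-c$ if made at a non-square stage, followed in either case by $0$ forever. So no departure is profitable.

(b) All coins show tails with probability $\lambda=\prod_n(1-\beta^{2n})\in(0,1)$, and in that event $\tau^{1,2}$ acts as $\tau^2$. Let $\pi$ be the strategy obtained by conditioning the coins on the complementary event. It can be implemented stage by stage as in Lemma 5.2, since Player 2's actions reveal the coins until the trigger is set off. For every strategy $\sigma^1$,
$$P_{(\sigma^1,\tau^{1,2})}=\lambda P_{(\sigma^1,\tau^2)}+(1-\lambda)P_{(\sigma^1,\pi)}.\tag{8.1}$$
Taking $\sigma^1=\tau^1$ gives the grain of truth.

(c) The event that Player 1 plays $R$ infinitely often has probability $1$ under every $\tau_h$. By Lemma 8.1, it has probability $0$ under every equilibrium.

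For the Bayesian game, let Player 2 have the payoff above and use $\tau^2$ with probability $\lambda$. Otherwise, let her have payoff identically $0$ and use $\pi$. Both types receive their highest possible payoff, and $\tau^1$ is a best reply by (8.1) and (a). When the first type is drawn, (c) applies. □
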